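# On the Efficiency Bound for High-dimensional Between-subject Attributes, and the Dimension at Which It Fails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functional response models (FRM) regress distances between subjects on covariates, often because the raw outcomes have far more coordinates than there are subjects. The degenerate part of a U-statistic can then exceed its Hájek projection, and bounds based on influence functions leave it out. We prove convolution and local asymptotic minimax theorems, with exact constants, for models defined by a fixed number of pairwise moment restrictions. The bound is the generalized least squares variance formed from the entire covariance of the U-statistics. We assume moment and tail conditions, a degenerate kernel with no dominant eigenvalue, and smoothness and boundary conditions on the model. The outcomes need not be normal or have independent coordinates. For distances of negative type whose standardized degenerate kernel has a bounded exponential moment, the tail condition holds at every dimension. For such distances we attain the bound from the distance matrix alone, for categorical covariates and, near independence, for a quadratic model in continuous covariates. The tail condition cannot be dropped. For Hamming distances with stretched exponential tails of index $\rho<1$, the bound holds at dimensions $o(n^{2/(1-\rho)})$ and can fail at any dimension of larger order.

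## 1 Introduction

Classical semiparametric theory fixes the distribution of an observation and lets the number of subjects grow. The best asymptotic variance is then the smallest squared norm of an influence function [1]. Under finitely many moment restrictions, it is the variance of the optimally weighted moment estimator [2].

Many outcomes of current interest, such as the microbiome Beta-diversity, belong to a pair of subjects. Liu, Lin, Chen, Zhang and Tu [3] raised the question of efficiency for functional response models (FRM) of such between-subject attributes. They argued that the U-statistics-based generalized estimating equations (UGEE) are efficient. Their motivation is dimension reduction, and the data they describe have 12,131 coordinates per subject.

At such dimensions, influence functions may no longer describe the variance. If $Y_1,\dots,Y_n\in\mathbb R^m$ are i.i.d. with mean $\mu$ and identity covariance, the average of $\langle Y_i,Y_j\rangle$ over pairs has variance
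$$\frac{4|\mu|^2}{n}+\frac{2m}{n(n-1)}.$$
The influence function accounts for the first term, while the second is larger once $m>2n|\mu|^2$. We ask whether every estimator must pay the second term, for general distances and general distributions.

For fixed distributions, Vermeulen et al. [4] identified the locally efficient estimator in probabilistic index models. Dette and Han [5] note that the classical bound for dependence measures drops to zero under independence. Kim et al. [6] obtained a local minimax bound with a second-order term for the square of a scalar mean. In growing dimension, sharp constants are known in Gaussian sequence models [7] and in Gaussian models with an invariance [8]. Ramdas et al. [9] used the normal means problem to prove that the Chen–Qin [10] and energy [11] tests are optimal against mean shifts under spherical covariance. For Hilbert-valued U-statistics, Chakraborty and Das [12] give separation rates up to constants. We know of no published exact bound for a general kernel at a general high-dimensional distribution.

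We prove such a bound under conditions (A1)–(A3) and (B1)–(B2) below, which do not involve the dimension directly. Mixing over alternatives to obtain a Gaussian limit is a familiar idea [7], but two obstacles arise here. First, the usual additive perturbations of a density become negative when $m\gg n^2$. We replace them with Kahane's Gaussian multiplicative chaos [13]. Second, each perturbed law must satisfy the quadratic restrictions of the FRM exactly. We enforce them by adjusting mixing weights, and show that the data cannot detect the adjustment.

Section 2 describes the models and Section 3 the least favorable mixtures. Section 4 gives the bound, and Section 5 attains it for distances of negative type. Section 6 compares it with UGEE. Section 7 locates the dimension at which it fails, and Section 8 concludes. Proofs are in the Supplemental Material.

## 2 Between-subject Functional Response Models

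### 2.1 Pairwise Moment Restrictions

We condition on the covariates $x_1,\dots,x_n$. The outcomes $Y_i$ are independent elements of a standard Borel space $\mathcal Y$. A *law* $Q$ assigns a distribution $Q_x$ to each covariate value, and $Q_i$ is the distribution of $Z_i=(x_i,Y_i)$. Every object may depend on $n$ unless it is called fixed. The FRM states that
$$E f(Y_i,Y_j)=h(x_i,x_j;\beta),\qquad i<j,\quad \beta\in\mathbb R^q. \tag{1}$$

For a symmetric $\mathbb R^r$-valued kernel $\mathbf F$, with $r\ge q$ fixed, put
$$U_n=\sum_{i<j}\mathbf F(Z_i,Z_j),\qquad \theta(Q)=E_QU_n,\qquad \mathcal P=\{Q:\theta(Q)=\mathbf h(\beta)\text{ for some }\beta\}.$$
Here $\mathbf h$ is known and injective, so $\beta(Q)$ is well defined. Taking $\mathbf F=\mathbf A(x,x')f(y,y')$ gives the restrictions that (1) implies for instruments $\mathbf A$. If the covariate is categorical and $U_n$ lists the mean distances within and between groups, then $\mathcal P$ is exactly the FRM.

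### 2.2 The Two Parts of the Variance

Let $P$ be a reference law under which $\mathbf F$ is square integrable and $\Omega=\mathrm{Var}_PU_n$ is nonsingular. Write $\bar P=n^{-1}\sum_iP_i$. Unmarked integrals and the $L^2$ norm $\|\cdot\|$ refer to $\bar P$ or its powers, and $\|\cdot\|_{op}$ is the norm of a kernel acting on $L^2(\bar P)$. A function is *centered* if it has mean zero under each $P_i$. A kernel is *canonical* if it is centered in each argument.

The Hoeffding decomposition gives a centered $\mathbf u$ and a canonical $\mathbf k$ with
$$\mathbf S:=\Omega^{-1/2}\{U_n-\theta(P)\}=\frac1{\sqrt n}\sum_i\mathbf u(Z_i)+\frac1n\sum_{i<j}\mathbf k(Z_i,Z_j). \tag{2}$$
In the language of [3], norm b2 measures the first sum, and norm b1 of the canonical part measures the second. Put
$$\Gamma=\int\mathbf u\mathbf u^\top,\qquad \vartheta(Q)=E_Q\mathbf S.$$
Thus $\Gamma$ is the share of the variance carried by the Hájek projection. Classical theory concerns the case $\Gamma\to I$.

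## 3 Local Neighborhoods and Least Favorable Mixtures

A parametric submodel reveals the direction in which the distribution moves, which in high dimension cannot be learned from the data. We use neighborhoods that withhold this direction but leave the error of $U_n$ almost unchanged.

**Definition.** Couple $Q_x$ with $P_x$ for each $x$, and draw $(Z_i',Z_i)$ from these couplings independently over $i$. Let
$$\Delta(Q,P)^2=\inf\Big[\max_i\Pr(Z_i'\ne Z_i)+\mathrm{tr}\,\mathrm{Var}\{\mathbf S(Z')-\mathbf S(Z)\}\Big],$$
where the infimum is over couplings. A sequence of laws $Q$ is *local* if $\Delta(Q,P)\to0$ and $\vartheta(Q)$ is bounded.

We use three conditions.

**(A1)** The sequence $|\mathbf u|^2$ is uniformly integrable under $\bar P$.

**(A2)** For a fixed $J$ and vectors with $|\mathbf c_a|\le1$, we have $\|\mathbf k-\sum_{a=1}^J\mathbf c_ak_a\|\to0$, where
$$k_a(z,z')=w_a(x)w_a(x')g_a(z,z'),\qquad g_a(z,z')=\langle e_a(z),e_a(z')\rangle .$$
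Here $0\le w_a\le1$, each $e_a$ is a centered, square integrable map into a separable Hilbert space, and $\|g_a\|_{op}\to0$.

**(A3)** For every fixed $\lambda>0$,
$$\limsup_n\max_{i,j}\iint\Big\{|\mathbf k|^6+\sum_a\big(g_a^6+e^{\lambda|g_a|/n}\big)\Big\}\,dP_i\,dP_j<\infty .$$

The small operator norm in (A2) is the usual condition for asymptotic normality of a degenerate U-statistic. Because of the divisor $n$, the exponential term in (A3) is bounded if $|g_a|=O(n)$, and also if $g_a$ has a bounded exponential moment of some fixed order.

Put $S_0=n^{-1}\sum_{i<j}\sum_ak_a(Z_i,Z_j)$ and $\mathbf b=\mathrm{Cov}_P(\mathbf S,S_0)$, a bounded vector.

**Theorem 1.** Assume (A1)–(A3). Fix $T>0$ and let $t_n\to t\in\mathbb R^r$ with $|t|<T$. There are $\epsilon_n\to0$ and, for large $n$, priors carried by laws $Q$ with
$$\Delta(Q,P)\le\epsilon_n,\qquad \vartheta(Q)=T\mathbf b+t_n,$$
such that the mixture distribution of the data has density
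$$\exp\{\Lambda-\tfrac12\mathrm{Var}_P\Lambda\}+o_P(1),\qquad \Lambda=t^\top\mathbf S+TS_0,$$
with respect to $\bigotimes_iP_i$.

So the whole U-statistic, including its degenerate part, acts as the score for $t$.

## 4 Semiparametric Efficiency Bound

Let $P\in\mathcal P$ have parameter $\beta_0$, and let $D=\partial\mathbf h(\beta_0)/\partial\beta^\top$ have rank $q$. Define
$$\upsilon=(D^\top\Omega^{-1}D)^{-1},\qquad \mathbf H=\Omega^{-1/2}D\upsilon^{1/2}. \tag{3}$$
The columns of $\mathbf H$ are orthonormal. We place two conditions on the model.

**(B1)** The vector $\Omega^{-1/2}\{\mathbf h(\beta_0+\upsilon^{1/2}\tau)-\mathbf h(\beta_0)\}$ is defined and equals $\mathbf H\tau+o(1)$, uniformly for bounded $\tau$. Its length tends to infinity along any sequence with $|\tau|\to\infty$.

**(B2)** At least one of the following holds:

(i) the distance from $\mathbf b$ to the range of $\mathbf H$ tends to zero;

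(ii) $\lambda_{\min}(\Gamma)/(\|\mathbf k\|_{op}+n^{-1})\to\infty$, and $|\Gamma^{-1/2}\mathbf u|^2$ is uniformly integrable.

Condition (B1) holds for linear $\mathbf h$, and (B2)(i) holds whenever $q=r$. Condition (B2)(ii) allows $\Gamma\to0$. Some condition like (B2) is needed because mean distances obey inequalities. For example, a model that sets one energy distance to $\beta$ and another to $-\beta$ forces $\beta=0$.

Let $\mathcal N(\epsilon,R)=\{Q\in\mathcal P:\Delta(Q,P)\le\epsilon,\ |\vartheta(Q)|\le R\}$.

**Theorem 2.** Assume (A1)–(A3) and (B1)–(B2).

(i) For every bounded, Lipschitz, bowl-shaped loss $\ell$,
$$\lim_{R\to\infty}\lim_{\epsilon\downarrow0}\liminf_n\ \inf_{\widetilde\beta}\sup_{Q\in\mathcal N(\epsilon,R)}E_Q\,\ell\big(\upsilon^{-1/2}\{\widetilde\beta-\beta(Q)\}\big)=\int\ell\,dN(0,I_q).$$
The infimum is over all estimators based on the raw data. The same equality holds with $\limsup_n$.

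(ii) If $\upsilon^{-1/2}\{\widetilde\beta-\beta(Q)\}$ has the same limit distribution along all local sequences in $\mathcal P$, that limit is the convolution of $N(0,I_q)$ with a probability measure.

(iii) Suppose $\Omega^{-1/2}\widehat\Omega\,\Omega^{-1/2}\to_pI$ along every local sequence. Let $\widehat\beta$ minimize
$$\{U_n-\mathbf h(\beta)\}^\top\widehat\Omega^{-1}\{U_n-\mathbf h(\beta)\}$$
up to $o_p(1)$. Then $\upsilon^{-1/2}\{\widehat\beta-\beta(Q)\}\to_dN(0,I_q)$ along every local sequence in $\mathcal P$.

We call an estimator *efficient* if it has the limit in (iii).

## 5 The Efficiency for the FRM

A distance has *negative type* if $f(y,y')=\frac12|\iota(y)-\iota(y')|^2$ for a measurable map $\iota$ into a separable Hilbert space. Examples are the Aitchison distance, its square, and all $\ell_1$ distances, including Bray–Curtis on relative abundances. Put
$$e(z)=\iota(y)-\int\iota\,dP_x,\qquad g(z,z')=\langle e(z),e(z')\rangle,\qquad \sigma_{xx'}^2=\iint g^2\,dP_x\,dP_{x'},$$
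and $\sigma=\max\sigma_{xx'}$. The canonical part of $f$ is $-g$. Our kernel conditions now take the following form.

**(D)** All $\sigma_{xx'}$ have the order of $\sigma>0$, $\|g\|_{op}=o(\sigma)$, and for every fixed $\lambda$,
$$\limsup_n\max_{x,x'}\iint\big\{(g/\sigma)^6+e^{\lambda|g|/(n\sigma)}\big\}\,dP_x\,dP_{x'}<\infty .$$

### 5.1 Categorical Covariates and an Adaptive Estimator

Consider a fixed number $K$ of groups, with sizes of order $n$. Let $U_n$ list the mean distances in the $K(K+1)/2$ cells of pairs, and let $N_{xx'}$ be the number of pairs in a cell. The degenerate part of $\Omega$ is $\Omega_2=\mathrm{diag}(\sigma^2_{xx'}/N_{xx'})$.

The jackknife counts this part twice [14], so we subtract it once. Let $U_n^{(-i)}$ be the cell means without subject $i$. Let $\mathrm{RSS}_{xx'}$ be the residual sum of squares from fitting additive subject effects to the distances in a cell. Define
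$$\widehat\Omega=\sum_i(U_n-U_n^{(-i)})(U_n-U_n^{(-i)})^\top-\mathrm{diag}(\mathrm{RSS}_{xx'}/N_{xx'}^2). \tag{4}$$

**Theorem 3.** Let $f$ have negative type. Assume (D), (B1) and $\int|\mathbf u|^4=O(1)$. Assume also either (B2)(ii), or that for some $\tau$ the matrix $[-(D\tau)_{xx'}/\sigma^2_{xx'}]$ is positive definite with bounded condition number. Then Theorem 2 applies to the FRM (1), and $\widehat\beta$ computed with (4) is efficient.

Under these conditions, replacing the raw outcomes by their distance matrix loses nothing for estimating $\beta$. When the cell means are themselves the parameter, the two model conditions are automatic, and UGEE, which returns $U_n$, is efficient.

### 5.2 Continuous Covariates Near Independence

Let the $x_i$ be bounded vectors of fixed dimension, with $\sum_ix_i=0$ and the eigenvalues of $n^{-1}\sum_ix_ix_i^\top$ bounded away from zero. Consider
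$$Ef(Y_i,Y_j)=\eta(x_i)+\eta(x_j)+\tfrac12(x_i-x_j)^\top B(\beta)(x_i-x_j)\quad\text{for all }i<j. \tag{5}$$
The dispersion function $\eta$ is unknown. The map $B$ is a fixed injective linear map into symmetric matrices, and its range contains a positive definite matrix.

Fit additive subject effects to the distinct entries of $x_ix_j^\top+x_jx_i^\top$ by least squares, and call the residual $\mathbf A_{ij}$. We define $\upsilon$ and the neighborhoods from $U_n=\sum_{i<j}\mathbf A_{ij}f(Y_i,Y_j)$.

**Theorem 4.** Let $f$ have negative type. Let $P_x$ be the same for all $x$ and satisfy (D). Then the conclusions of Theorem 2 hold with $\mathcal P$ replaced by the set of laws satisfying (5). UGEE with constant working variance and additive subject effects is efficient.

### 5.3 Two-sample Testing

For two groups with sizes of order $n$, let $U_n$ be twice the mean distance between groups minus the two mean distances within groups. Its expectation $\theta(Q)$ is the energy distance [11]. The squared Euclidean distance gives the Chen–Qin statistic [10].

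**Theorem 5.** Let $f$ have negative type, and let $P$ give both groups the same distribution, satisfying (D). Fix $T>0$. For any tests of asymptotic level $\alpha$ at $P$, there is a local sequence with $\theta(Q)=T\Omega^{1/2}$ along which the power is at most $\Phi(T-z_{1-\alpha})+o(1)$. The test that rejects for large $U_n$, studentized by the corresponding contrast of (4), has asymptotic level $\alpha$ and attains this power along every such sequence.

## 6 An Example of UGEE and the Efficient Estimator

Take $K$ equal groups, $f(y,y')=\frac12|y-y'|^2$ and $Y_i=\mu_{x_i}+e_i\in\mathbb R^m$, with $m\to\infty$. The coordinates of $e_i$ are i.i.d. from a fixed symmetric sub-Gaussian distribution with unit variance and nonconstant square. Consider
$$h(x,x')=\eta_x+\eta_{x'}-\beta G_{xx'},$$
where $G$ is fixed and positive semidefinite, with null space spanned by $\mathbf 1$. At the truth, $\langle\mu_x,\mu_{x'}\rangle=\beta_0G_{xx'}$ with $\beta_0>0$ bounded.

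Theorem 3 applies with parameter $(\eta,\beta)$. Indeed, $\sigma^2_{xx'}=m$, $\|g\|_{op}=1$, and $g/\sigma$ has a bounded exponential moment. Each coordinate of $\mathbf u$ is a sum of independent terms of bounded kurtosis. The positive definite matrix can be taken to be $G+\mathbf 1\mathbf 1^\top$.

Let $\lambda_1,\dots,\lambda_{K-1}$ be the positive eigenvalues of $G/K$, with orthonormal eigenvectors $o_l$. Regard $U_n$ as a symmetric matrix. The contrasts free of $\eta$ are spanned by $\widehat B_{ll'}=-o_l^\top U_no_{l'}/K$, $l\le l'$. They are asymptotically uncorrelated, the off-diagonal ones have mean zero, and
$$E\widehat B_{ll}=\beta\lambda_l,\qquad \mathrm{Var}\,\widehat B_{ll}\sim v_l:=\frac{4\beta_0\lambda_l}{n}+\frac{2m}{n^2}.$$
The bound for $\beta$ is therefore asymptotic to $(\sum_l\lambda_l^2/v_l)^{-1}$.

The cell variances of $f$ agree up to a factor $1+O(1/m)$. Hence UGEE with the true variance function is equivalent to $\sum\lambda_l\widehat B_{ll}/\sum\lambda_l^2$. The estimator that minimizes the variance of the influence function is $\sum\widehat B_{ll}/\sum\lambda_l$. Their limiting efficiencies are as follows.

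| Regime | UGEE | Smallest influence function |
|---|---|---|
| $m/(n\beta_0)\to0$ | $\dfrac{(\sum\lambda_l^2)^2}{\sum\lambda_l\sum\lambda_l^3}$ | $1$ |
| $m/(n\beta_0)\to\infty$ | $1$ | $\dfrac{(\sum\lambda_l)^2}{(K-1)\sum\lambda_l^2}$ |

Both fractions are below one unless all $\lambda_l$ are equal. The ranking in the first row persists for fixed $\beta_0$ and large fixed $m$, so the efficiency claim of [3] does not hold in general. In the second row UGEE is efficient, and the influence function bound $4\beta_0/(n\sum\lambda_l)$ is too small by an unbounded factor. The estimator of Theorem 3 is efficient in both regimes and between them.

## 7 The Critical Dimension

Asymptotic normality of a U-statistic does not by itself make it efficient. Let there be no covariates, let $\mathcal Y\subset\{-1,1\}^m$ with $m\to\infty$, and let $\beta$ be the mean Hamming distance. For fixed $0<\rho\le1$, say that $P$ has *tail index* $\rho$ if it has mean zero, covariance at most $2I$, and
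$$\iint\exp\big(|\langle y,y'\rangle/\sqrt m|^{\rho}\big)\,dP\,dP\le20 .$$
At every such sequence $P$, the sample mean distance $U_n$ is asymptotically normal.

**Theorem 6.** (i) If $\rho=1$, or if $\rho<1$ and $m=o(n^{2/(1-\rho)})$, then Theorem 2 applies and $U_n$ is efficient at every $P$ of tail index $\rho$.

(ii) If $\rho<1$ and $m/n^{2/(1-\rho)}\to\infty$, there are sets $\mathcal Y$ and laws $P$ of tail index $\rho$ such that
$$\sup\{|\vartheta(Q)|:\Delta(Q,P)\le\tfrac12\}\to0 .$$
The local minimax error is then negligible compared with the standard deviation of $U_n$.

## 8 Discussion

Under our conditions, both parts of the Hoeffding variance are unavoidable, and efficient weights must account for both. Theorem 6 shows that the exponential term in (A3) marks a real boundary.

We have treated kernels of order two and a fixed number of restrictions. With continuous covariates, the full conditional model is covered only in the setting of Theorem 4. Degenerate kernels with a dominant eigenvalue have nonnormal limits and are not covered.

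## Supplemental Material

Convergence statements are checked along subsequences on which the bounded deterministic scalars and matrices converge. The letter $C$ denotes a constant.

### S1. Preliminary Results

Let $n_x$ be the number of subjects with covariate $x$, and put $\mathbf k^\circ=\mathbf k\{1-1(x=x')/n_x\}$. This factor removes the terms $i=j$ from integrals over $\bar P^2$. By (A3),
$$\|\mathbf k^\circ-\mathbf k\|=O(n^{-1/2}),\qquad \|\mathbf k^\circ-\mathbf k\|_{op}=O(n^{-1}).$$
By (A2), $\|\mathbf k^\circ\|_{op}\to0$. If $dQ_i=(1+s)\,dP_i$, then (2) gives
$$\vartheta(Q)=\sqrt n\int\mathbf us+\frac n2\iint\mathbf k^\circ\,s\otimes s. \tag{6}$$
It also gives
$$\Gamma+\frac12\iint\mathbf k^\circ\mathbf k^\top=I,\qquad \mathbf b=\frac12\sum_a\iint\mathbf k^\circ k_a. \tag{7}$$

**Lemma 1.** Let $u$ be centered with $u^2$ uniformly integrable. Let $k$ be symmetric and canonical, with $\max_{i,j}\iint k^4\,dP_i\,dP_j=O(1)$ and $\|k\|_{op}\to0$. If the variance of $n^{-1/2}\sum_iu(Z_i)+n^{-1}\sum_{i<j}k(Z_i,Z_j)$ tends to $v$, the statistic converges to $N(0,v)$.

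*Proof.* We use the multivariate de Jong theorem of Döbler and Peccati [15]. Two degenerate U-statistics of different fixed orders, in the same independent variables and with unit variances, are jointly asymptotically standard normal under two conditions. Their fourth moments must tend to 3, and the largest total variance of the terms containing one index must tend to 0.

Discard either sum if its variance tends to zero. Truncate $u$ at $n^{1/8}$ and recenter it. This changes the first sum by $o(1)$ in $L^2$, and that sum then meets both conditions.

In the second sum, each index contributes variance $O(1/n)$. In its fourth moment, a term vanishes unless every index appears twice or more. Terms with at most three indices contribute $O(1/n)$. Up to $O(1/n)$, two disjoint doubled pairs contribute three times the squared variance, and four-cycles contribute a multiple of $\mathrm{tr}(k^4)\le\|k\|_{op}^2\|k\|^2\to0$. ∎

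**Lemma 2.** If $dQ_i=(1+s)\,dP_i$, then
$$\Delta(Q,P)^2\le C\Big\{\max_i\int|s|\,dP_i+\int|\mathbf u|^2|s|+\iint|\mathbf k|^2\,|s|\otimes(1+|s|)+n\int|\mathbf k^\circ s|^2(1+|s|)\Big\},$$
where $\mathbf k^\circ s=\int\mathbf k^\circ(\cdot,z)s(z)\,d\bar P(z)$.

*Proof.* Use maximal couplings. On $\{Z_i'\ne Z_i\}$, the variables $Z_i'$ and $Z_i$ have densities $s^+$ and $s^-$ with respect to $P_i$. This gives the first term, and bounds the variance of the difference of the linear parts by the second.

Apply the Hoeffding decomposition, in the variables $(Z_i',Z_i)$, to $n^{-1}\sum_{i<j}\{\mathbf k(Z_i',Z_j')-\mathbf k(Z_i,Z_j)\}$. A summand vanishes unless one of its two subjects has changed, so the third term bounds the variance of the canonical part. The $i$th first-order projection is $(\mathbf k^\circ s)(Z_i')$ up to a constant, which gives the fourth term. ∎

**Lemma 3.** Let $L$ be probability densities with $L\ge e^{\Lambda-v/2}-o_p(1)$, where $\Lambda\to_dN(0,v)$ under the reference measure. Then $L=e^{\Lambda-v/2}+o_p(1)$, and $L$ is uniformly integrable.

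*Proof.* For each $R$, the mean of $\min(L,e^{\Lambda-v/2},R)$ converges, and its limit increases to one as $R\to\infty$. Since $EL=1$, both claims follow. ∎

### S2. The Multiplicative Chaos

Fix $\epsilon>0$. Let $\xi_1,\dots,\xi_J$ be independent isonormal Gaussian processes on the Hilbert spaces of (A2). Using jointly measurable versions, define
$$\chi_a=\frac{g_a}{\epsilon^2n},\qquad W_a(z)=\exp\Big\{\frac{\xi_a(e_a(z))}{\epsilon\sqrt n}-\frac{\chi_a(z,z)}2\Big\},\qquad M_a(x)=\int W_a\,dP_x,$$
$$\phi_a=\epsilon w_a(W_a-M_a),\qquad V=1+\sum_aW_a .$$
The diagonal $\chi_a(z,z)$ may be very large. It does not appear in the identity
$$E\prod_lW_{a_l}(z_l)=\exp\sum_{l<l'}1(a_l=a_{l'})\chi_{a_l}(z_l,z_{l'}), \tag{8}$$
which is why the dimension does not enter. Taylor's formula and (A3) give
$$n\|e^{\chi_a}-1\|_{op}\le\epsilon^{-2}\|g_a\|_{op}+O(1/n)\to0. \tag{9}$$

**Lemma 4.** Let $k$ be a coordinate of $\mathbf k^\circ$, and let $u$ be centered with $\|u\|=O(1)$. Each of the following tends to zero in probability:

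(a) $\sum_i\{M_a(x_i)-1\}^2$;

(b) $\sqrt n\int u\phi_a$;

(c) $n\iint k\,\phi_a\otimes\phi_b-1(a=b)\iint kk_a$;

(d) $n\int(k\phi_a)^2V$, where $k$ acts as an operator.

*Proof.* Each summand in (a) has mean $\iint(e^{\chi_a}-1)\,dP_i\,dP_i=O(n^{-2})$. In the other expressions, centering lets us replace $\phi_a$ by $\epsilon w_aW_a$. The second moment of (b) is then at most $\epsilon^2n\|e^{\chi_a}-1\|_{op}\|u\|^2$.

For (c), put $\psi=k\,w_a\otimes w_b$, which is canonical. By (8), the mean of $n\epsilon^2\iint\psi\,W_a\otimes W_b$ is $1(a=b)\iint kk_a+O(1/n)$. Its second moment is $n^2\epsilon^4$ times the integral of $\psi(z_1,z_2)\psi(z_3,z_4)$ against the exponential in (8). Expand that exponential to second order. By Hölder's inequality and (A3), the remainder contributes $O(1/n)$.

A term of the expansion vanishes unless its $\chi$ factors involve all four variables, so only perfect matchings survive. The matching $\{12,34\}$ gives the squared mean up to $O(1/n)$. Each of the other two contributes at most $\|\psi\|^2\|g_a\|_{op}\|g_b\|_{op}\to0$.

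For (d), put $\psi(z,z')=k(z,z')w_a(x')$. The mean of $n\int(k\phi_a)^2W_b$ is $n\epsilon^2$ times the integral of $\psi(z_1,z_2)\psi(z_1,z_3)$ against (8). Expand to first order. Only $\chi_a(z_2,z_3)$ survives, so the mean is at most $\|\psi\|^2\|g_a\|_{op}+O(1/n)$. The same holds with $1$ in place of $W_b$. ∎

**Lemma 5.** Let $R_{a,i}=W_aP_i/M_a(x_i)$ and $v_a=n^2\|\chi_a\|^2/2$. With respect to $\bigotimes_iP_i$, the mixture $E\bigotimes_iR_{a,i}$ has density
$$\exp\Big\{\sum_{i<j}\chi_a(Z_i,Z_j)-\frac{v_a}2\Big\}+o_P(1).$$

*Proof.* Drop the index $a$. Let
$$\mathcal A=\Big\{z:\int g(z,\cdot)^2e^{4|\chi(z,\cdot)|}\le n^{3/4}\Big\}.$$
The integral in this definition has bounded second moment by (A3), so $\bar P(\mathcal A^c)=O(n^{-3/2})$. As $EW=1$, Lemma 4(a) gives $\sum_iR_i(\mathcal A^c)\to_p0$. Conditioning every $R_i$ on $\mathcal A$ thus changes the mixture by $o(1)$ in total variation. Let $L$ be the density of the changed mixture.

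Put $\zeta(z)=\sum_j\chi(z,Z_j)$. With probability tending to one, all $Z_j$ lie in $\mathcal A$. The Cameron–Martin formula and the inequality $y\le e^{y-1}$ then give
$$L=e^{\sum_{i<j}\chi(Z_i,Z_j)}E_\xi\prod_i\Big(\int_{\mathcal A}We^\zeta\,dP_i\Big)^{-1}\ge e^{\sum_{i<j}\chi(Z_i,Z_j)}E_\xi e^{-X}, \tag{10}$$
where $X=n(\int_{\mathcal A}We^\zeta-1)$. Write
$$X=n\int(W-1)-n\int_{\mathcal A^c}W+n\int_{\mathcal A}(e^\zeta-1)+n\int_{\mathcal A}(W-1)(e^\zeta-1).$$

In the Wiener chaos expansion of the first term, order one vanishes because $e$ is centered. Orders three and higher have total variance $n^2\iint(e^\chi-1-\chi-\chi^2/2)=O(1/n)$. Order two is distributed as $\frac12\sum_l\lambda_l(N_l^2-1)$, where the $\lambda_l$ are the eigenvalues of $n\chi$ and the $N_l$ are independent standard normal variables. Since $\max\lambda_l\to0$, the first term converges to $N(0,v)$. The second term is $O_p(n^{-1/2})$.

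Rosenthal's inequality gives $E\int\zeta^6=O(n^{-3})$. For $z\in\mathcal A$, independence and centering give $Ee^{\pm4\zeta(z)}\le\exp(Cn^{-1/4})$. Also $\int\zeta=0$. Taylor's formula and Hölder's inequality now yield
$$n\int_{\mathcal A}(e^\zeta-1)=\frac n2\int\zeta^2+o_P(1),\qquad n\int_{\mathcal A}(e^\zeta-1)^2=O_P(1).$$
Expand $\frac n2\int\zeta^2$ as a double sum over subjects. The diagonal part is $v+o_P(1)$, and the rest has variance $O(\mathrm{tr}\,g^4)\to0$. So the third term of $X$ is $v+o_P(1)$. Given the data, the fourth has second moment at most $n\|e^\chi-1\|_{op}\,O_P(1)$, which vanishes by (9).

The first term does not depend on the data. Truncating the exponential and passing to the limit therefore gives $E_\xi e^{-X}\ge e^{-v/2}-o_P(1)$. Now (10) and Lemmas 1 and 3 finish the proof. ∎

### S3. Proof of Theorem 1

Take $\epsilon$ with $\epsilon\max(1,\sqrt{2T})\le1/(2J+2)$. Let $\widetilde{\mathbf u}$ be $\mathbf u$ truncated at $n^{1/8}$ and recentered. Let $\mathcal B$ be a closed ball around $t$ inside $\{|\gamma|<T\}$. For $\gamma\in\mathcal B$, let $Q_\gamma$ have density $1+s_\gamma$, where
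$$s_\gamma=n^{-1/2}\gamma^\top\widetilde{\mathbf u}+\sum_a(T+\mathbf c_a^\top\gamma)^{1/2}\phi_a. \tag{11}$$
This function is centered. By Lemma 4(a), with probability tending to one, $1+s_\gamma\ge1/4$ and $|s_\gamma|\le C\epsilon V$ for all $\gamma$. Here $C$ does not depend on $\epsilon$.

**Step 1: Exact calibration.** By (6), $\vartheta(Q_\gamma)$ is a polynomial in $\gamma$ and the square roots in (11). Lemma 4(b),(c) and $\|\mathbf k^\circ\|_{op}\to0$ determine its coefficients up to $o_p(1)$. With (A2) and (7),
$$\vartheta(Q_\gamma)=\Gamma\gamma+\frac12\sum_a(T+\mathbf c_a^\top\gamma)\iint\mathbf k^\circ k_a+o_p(1)=\gamma+T\mathbf b+o_p(1)$$
in $C^1(\mathcal B)$. Thus, with probability tending to one,
$$\gamma\mapsto\gamma-\vartheta(Q_\gamma)+T\mathbf b+t_n$$
is a contraction of $\mathcal B$. Its fixed point $\widehat\gamma$ is measurable, tends to $t$ in probability, and satisfies $\vartheta(Q_{\widehat\gamma})=T\mathbf b+t_n$. On the exceptional event put $\widehat\gamma=t$.

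**Step 2: A mixture representation.** Put $w_0=1$, $p_0=\widehat p_0=\epsilon$, and
$$R_{0,i}=(1+\epsilon^{-1}n^{-1/2}t^\top\widetilde{\mathbf u})P_i .$$
For $a\ge1$, put $p_a=\epsilon(T+\mathbf c_a^\top t)^{1/2}$ and $\widehat p_a=\epsilon(T+\mathbf c_a^\top\widehat\gamma)^{1/2}$. For $\pi\in[0,1/(2J+2)]^{J+1}$, define
$$Q_i^\pi=P_i+\sum_{a=0}^J\pi_aw_a(x_i)(R_{a,i}-P_i).$$
The densities of $Q_{\widehat\gamma}$ and $Q^{\widehat p}$ differ by
$$n^{-1/2}(\widehat\gamma-t)^\top\widetilde{\mathbf u}+\sum_{a\ge1}(M_a-1)\,\widehat p_aw_a(W_a/M_a-1).$$
The density of $Q^{\widehat p}$ is at least $\frac12+\sum_{a\ge1}\widehat p_aw_aW_a/M_a$. The sum over $i$ of the chi-square divergences is therefore at most
$$C|\widehat\gamma-t|^2+C\sum_{a,i}\{M_a(x_i)-1\}^2\to_p0 .$$
So the two mixtures differ by $o(1)$ in total variation.

Given the Gaussian processes, draw an array $\mathcal D=(Z_i^a)$ of independent variables with laws $R_{a,i}$. To sample from $Q^\pi$, set $Z_i=Z_i^a$ with probability $\pi_aw_a(x_i)$, and otherwise draw $Z_i$ afresh from $P_i$.

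Let $\mathbb P_0$ be the law under which all $Z_i^a$ are independent with laws $P_i$. Use Lemma 5 for $a\ge1$ and the usual expansion of the log likelihood for $a=0$. The marginal density of $\mathcal D$ with respect to $\mathbb P_0$ is then $L^*=e^{\Lambda^*-v^*/2}+o_p(1)$, where
$$\Lambda^*=\frac1{\epsilon\sqrt n}\sum_it^\top\mathbf u(Z_i^0)+\sum_{a\ge1}\sum_{i<j}\chi_a(Z_i^a,Z_j^a),\qquad v^*=\mathrm{Var}\,\Lambda^* .$$
By Lemmas 1 and 3, $L^*$ is uniformly integrable.

**Step 3: The calibration cannot be detected.** The weights $\widehat p$ depend on the chaos, so we need a maximal inequality. The one below is an elementary relative of Stein's inequality for Markov semigroups [16].

Let $\varphi(Z_1,\dots,Z_n)$ satisfy $|\varphi|\le1$, and let $\varphi_I$ be its Hoeffding components under $\bigotimes_iP_i$. Averaging $\varphi$ over the sampling scheme of Step 2, with $\mathcal D$ fixed, gives
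$$K_\pi\varphi=\sum_I\ \sum_{(a_i)_{i\in I}}\ \prod_{i\in I}\pi_{a_i}w_{a_i}(x_i)\ \varphi_I\big((Z_i^{a_i})_{i\in I}\big)=\sum_{\mathbf d}\pi^{\mathbf d}\,\Psi_{\mathbf d}(\mathcal D).$$
The last expression collects the monomials in $\pi$. The terms of the middle expression are orthogonal under $\mathbb P_0$, so
$$\sum_{|\mathbf d|=d}\|\Psi_{\mathbf d}\|^2_{L^2(\mathbb P_0)}\le(J+1)^d .$$
There are at most $(J+1)^d$ multi-indices of degree $d$. The sum of the unsquared norms is thus also at most $(J+1)^d$. If $|\pi-p|_\infty\le\delta$, then $|\pi^{\mathbf d}-p^{\mathbf d}|\le d\delta(2J+2)^{1-d}$. Hence
$$\Big\|\sup_{|\pi-p|_\infty\le\delta}|K_\pi\varphi-K_p\varphi|\Big\|_{L^2(\mathbb P_0)}\le4(J+1)\delta .$$

The supremum is at most 2, $L^*$ is uniformly integrable, and $\widehat p-p\to_p0$. It follows that $E|K_{\widehat p}\varphi-K_p\varphi|\to0$ uniformly in $\varphi$. The mixtures for $Q^{\widehat p}$ and $Q^p$ therefore differ by $o(1)$ in total variation.

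**Step 4: The likelihood ratio.** Draw $\mathcal D$ from $\mathbb P_0$ and sample $Z$ with weights $p$. Then $Z$ has law $\bigotimes_iP_i$, and the mixture for $Q^p$ has density $L=E(L^*\mid Z)$. By centering and (A2),
$$\bar\Lambda:=E(\Lambda^*\mid Z)=\frac1{\sqrt n}\sum_it^\top\mathbf u(Z_i)+\frac1n\sum_{i<j}\sum_{a\ge1}(T+\mathbf c_a^\top t)k_a(Z_i,Z_j)=\Lambda+o_{L^2}(1).$$

Let $\Lambda^{**}$ be computed from a copy of $\mathcal D$ that is conditionally independent given $Z$. Apply Lemma 1 with the $i$th variable consisting of $Z_i$ and both copies of $(Z_i^a)_a$. The statistics $\Lambda^*-\bar\Lambda$ and $\Lambda^{**}-\bar\Lambda$ are uncorrelated and jointly asymptotically normal, so they are asymptotically independent.

Consequently, for bounded continuous $\psi$, the variance of $E\{\psi(\Lambda^*-\bar\Lambda)\mid Z\}$ tends to zero. The conditional law of $\Lambda^*-\bar\Lambda$ thus converges in probability to $N(0,v^*-v)$, where $v=\mathrm{Var}\,\Lambda$. Truncating $L^*$ gives $L\ge e^{\Lambda-v/2}-o_P(1)$, and Lemma 3 gives equality up to $o_P(1)$.

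**Step 5: Localization.** Apply Lemma 2 to $s_{\widehat\gamma}$. By $|s_{\widehat\gamma}|\le C\epsilon V$, Lemma 4(a) and (8), the first three terms are at most $\epsilon$ times a variable of mean at most $C+o(1)$. This $C$ does not depend on $\epsilon$. The last term is $o_p(1)$ by Lemma 4(d) and $\|\mathbf k^\circ\widetilde{\mathbf u}\|\to0$.

So, with probability at least $1-C\sqrt\epsilon-o(1)$, the calibration succeeds and $\Delta(Q_{\widehat\gamma},P)^2\le\sqrt\epsilon$. Let the prior be the distribution of $Q_{\widehat\gamma}$ given this event. Conditioning changes the mixture by at most $C\sqrt\epsilon+o(1)$ in total variation. Since $\Lambda$ does not depend on $\epsilon$, letting $\epsilon$ tend to zero slowly enough proves the theorem. ∎

### S4. Proof of Theorem 2

**Attainment.** Along a local sequence, the coupling and Lemma 1 give $\mathbf S-\vartheta(Q)\to_dN(0,I_r)$. In particular $\mathbf S$ is tight. The second part of (B1) makes $\upsilon^{-1/2}(\widehat\beta-\beta_0)$ tight, and the first part shows that it equals $\mathbf H^\top\mathbf S+o_p(1)$. Likewise $\upsilon^{-1/2}\{\beta(Q)-\beta_0\}=\mathbf H^\top\vartheta(Q)+o(1)$. This proves (iii). Taking $\widehat\Omega=\Omega$ and using a diagonal argument gives the upper bound in (i).

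**Lower bounds under (B2)(i).** Write $\mathbf b=\mathbf H\tau_0+o(1)$. Fix $T$, and for $|\tau|<T$ put
$$\beta_\tau=\beta_0+\upsilon^{1/2}(T\tau_0+\tau),\qquad t_n=\Omega^{-1/2}\{\mathbf h(\beta_\tau)-\mathbf h(\beta_0)\}-T\mathbf b=\mathbf H\tau+o(1).$$
Theorem 1 gives mixtures $\mathbb M_\tau$ of local laws in $\mathcal P$, all with parameter exactly $\beta_\tau$, such that
$$\log\frac{d\mathbb M_\tau}{d\mathbb M_0}=\tau^\top\mathbf H^\top(\mathbf S-T\mathbf b)-\frac{|\tau|^2}2+o_p(1).$$
By Lemma 1 and Le Cam's third lemma, $\mathbf H^\top(\mathbf S-T\mathbf b)\to_dN(0,I_q)$ under $\mathbb M_0$. So these mixtures converge to the Gaussian shift experiment on $|\tau|<T$.

A supremum of risks dominates the risk under each mixture. By the Hájek–Le Cam asymptotic minimax theorem [1], the limit in (i) is at least the Gaussian minimax risk over any finite set of values $\tau$, since $T$ is arbitrary. By Anderson's lemma, finitely supported approximations to diffuse normal priors bring this risk arbitrarily close to $\int\ell\,dN(0,I_q)$.

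For (ii), the assumed limit also holds under every $\mathbb M_\tau$. Otherwise a local sequence violating it could be selected from the priors. Let $\psi$ be its characteristic function. Let $(X,N)$ be a subsequential joint limit, under $\mathbb M_0$, of the standardized error and $\mathbf H^\top(\mathbf S-T\mathbf b)$. Le Cam's third lemma gives
$$\psi(y)=E\exp\{\mathrm iy^\top(X-\tau)+\tau^\top N-|\tau|^2/2\},\qquad |\tau|<T.$$
The right side extends to an entire function of $\tau$. Setting $\tau=-\mathrm iy$ gives $\psi(y)=e^{-|y|^2/2}Ee^{\mathrm iy^\top(X-N)}$, which is (ii).

**Lower bounds under (B2)(ii).** We move the reference law so as to cancel $T\mathbf b$. Let $\mathbf v=\Gamma^{-1/2}\mathbf u$. Truncate it at $\{n\lambda_{\min}(\Gamma)\}^{1/4}\to\infty$ and recenter, obtaining $\widetilde{\mathbf v}$. Then $\int\mathbf v\widetilde{\mathbf v}^\top\to I$. Let $P'$ have density $1+s$, where
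$$s=-\frac T{\sqrt n}\,\widetilde{\mathbf v}^\top\Big(\int\mathbf v\widetilde{\mathbf v}^\top\Big)^{-1}\Gamma^{-1/2}\mathbf b .$$
We have $\|s\|_\infty\to0$, $\sqrt n\int\mathbf us=-T\mathbf b$, and $n\|s\|^2\|\mathbf k^\circ\|_{op}\to0$. By (6) and Lemma 2, $\vartheta(P')=-T\mathbf b+o(1)$ and $\Delta(P',P)\to0$.

Theorem 1 is unaffected by rotating $\mathbf S$. At $P'$ we may therefore use a standardized statistic of the form $\{I+o(1)\}\{\mathbf S-\vartheta(P')\}$. Its Hájek projection is $L^2$-close to the old one under the coupling, so (A1) holds at $P'$.

Recenter each $e_a$ under $P'$. Since $\|s\|_\infty\to0$, the new canonical kernels differ from the old ones by $o(1)$ in $L^2$. So (A2) holds and $\mathbf b$ changes by $o(1)$. Jensen's inequality and the bounded density give (A3).

Apply Theorem 1 at $P'$, choosing $t_n=\mathbf H\tau+o(1)$ so that $\theta(Q)=\mathbf h(\beta_0+\upsilon^{1/2}\tau)$. Composing the couplings shows that these laws are local at $P$. The preceding argument now applies. ∎

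### S5. Proofs of Theorems 3, 4 and 5

Let $B$ be symmetric, with eigenvalues bounded above and below by positive constants. With $\delta_l$ the coordinate vectors, let $\nu_a$ run through the vectors $B^{1/2}(\delta_l\pm\delta_{l'})$, $l\le l'$. Then $\sum_a\nu_a\nu_a^\top$ is a multiple of $B$. Every bounded symmetric matrix is a combination of the $\nu_a\nu_a^\top$ with bounded coefficients.

**Theorem 3: the conditions.** Since $\Omega\ge\Omega_2\ge C^{-1}\sigma^2n^{-2}I$, each coordinate of $\mathbf k$ is $g/\sigma$ times a bounded symmetric function of $(x,x')$. So (A2) and (A3) hold with $w_a=1$ and $e_a(z)=C\sigma^{-1/2}(\nu_a)_x\,e(z)$. The fourth moment bound gives (A1).

Under (B2)(ii), take $B=I$. Otherwise take $B$ proportional to the matrix in the theorem. The entries of $\mathrm{Cov}(U_n,S_0)$ are then proportional to $-B_{xx'}\sigma^2_{xx'}$, hence to those of $D\tau$. This is (B2)(i).

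**Theorem 3: consistency of (4).** First work under $P$. Within a cell, fitting subject effects removes every part of $f$ except $-g$. The variables $g(Z_i,Z_j)$ are uncorrelated, so their fitted sum of squares has mean at most $n\sigma^2_{xx'}$. By the law of large numbers, $\mathrm{RSS}_{xx'}/(N_{xx'}\sigma^2_{xx'})\to_p1$.

The linear part of $U_n$ is a sum of group averages of functions that do not depend on the group sizes. Its canonical part consists of the cell averages of $-g$. Deleting one subject from these averages gives
$$\Omega^{-1/2}(U_n-U_n^{(-i)})=\frac{\mathbf u(Z_i)}{\sqrt n}+\frac1n\sum_{j\ne i}\mathbf k(Z_i,Z_j)+\mathbf r_i,\qquad E\sum_i|\mathbf r_i|^2=O(1/n).$$
Sum the outer products. The terms $\mathbf u\mathbf u^\top$ give $\Gamma+o_P(1)$. The terms with a repeated pair give $2\Omega^{-1/2}\Omega_2\Omega^{-1/2}+o_P(1)$. The terms mixing $\mathbf u$ and $\mathbf k$ have second moment $O(\|\mathbf k^\circ\|_{op}^2+1/n)$. So do the terms with two distinct partners of $i$, by the four-cycle count in Lemma 1. Thus $\Omega^{-1/2}\widehat\Omega\,\Omega^{-1/2}\to_pI$ under $P$.

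Both terms of (4) are nonnegative quadratic forms in the array of distances. Along a local sequence, apply them to the coupled array $f(Y_i',Y_j')-f(Y_i,Y_j)$. The same decomposition bounds their expectations by $C\,\mathrm{Var}\{U_n(Z')-U_n(Z)\}=o(\Omega)$. The Cauchy–Schwarz inequality then transfers consistency from $P$ to $Q$. ∎

**Theorem 4.** The rows of the array $x_ix_j^\top+x_jx_i^\top$, $j\ne i$, sum to $-2x_ix_i^\top$. So $\mathbf A_{ij}$ is a function of $(x_i,x_j)$ that differs from the unadjusted array by $O(1/n)$. Also $\sum_{j\ne i}\mathbf A_{ij}=0$. It follows that $\mathbf u=0$ and $\Omega=\sigma^2\sum_{i<j}\mathbf A_{ij}\mathbf A_{ij}^\top$, whose eigenvalues have order $n^2\sigma^2$. Each coordinate of $\mathbf k$ is therefore $\{x^\top\Theta x'+O(1/n)\}g/\sigma$ for a bounded symmetric $\Theta$.

Build the $\nu_a$ from a positive definite matrix $B_*$ in the range of $B(\cdot)$. Take as weights $w_a$ the constant $1$ and the functions $(1\pm c\,\nu_a^\top x)/2$, with $c>0$ small. Let every $g_a$ be the same large multiple of $g/\sigma$. Then (A1)–(A3) hold, and
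$$\sum_ak_a=(c_1+c_2\,x^\top B_*x')\,g/\sigma$$
for constants $c_1,c_2$. Hence $\mathrm{Cov}(U_n,S_0)$ is proportional to $\sum_{i<j}\mathbf A_{ij}\,x_i^\top B_*x_j$, which lies in the range of $D$. This is (B2)(i). Condition (B1) holds by linearity.

It remains to check that the priors satisfy (5) for all pairs. In (11), $\widetilde{\mathbf u}=0$, the $W_a$ depend only on $y$, and the $M_a$ do not depend on $x$. So $Q_x$ is affine in $x$, and
$$E_Qf(Y_i,Y_j)=\eta(x_i)+\eta(x_j)+\tfrac12(x_i-x_j)^\top\Theta_Q(x_i-x_j)$$
for some $\eta$ and some symmetric $\Theta_Q$. The map $\Theta_Q\mapsto\theta(Q)$ is injective because $\sum\mathbf A_{ij}\mathbf A_{ij}^\top$ is nonsingular. Thus $\theta(Q)=\mathbf h(\beta)$ forces $\Theta_Q=B(\beta)$.

Finally, $\Omega$ is proportional to $\sum\mathbf A_{ij}\mathbf A_{ij}^\top$. The estimator of Theorem 2(iii) with $\widehat\Omega=\Omega$ is therefore least squares with additive subject effects, which is the stated UGEE. ∎

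**Theorem 5.** Here $u=0$. Put $\nu=(1/n_1,-1/n_2)$. Up to a relative error $O(1/n)$, the kernel $k$ equals $2n\Omega^{-1/2}\nu_x\nu_{x'}g$. So (A1)–(A3) hold with $J=1$ and $\mathbf c_1=1$, and $\mathbf b\to1$.

Apply Theorem 1 with $t_n=T(1-\mathbf b)\to0$. The prior is carried by local laws with $\theta(Q)=T\Omega^{1/2}$, and its likelihood ratio is $e^{TS-T^2/2}+o_P(1)$. The Neyman–Pearson lemma bounds the average power by $\Phi(T-z_{1-\alpha})+o(1)$.

Conversely, $S\to_dN(0,1)$ under $P$, and $S\to_dN(T,1)$ along the stated sequences. The consistency proof for (4) applies unchanged to this single contrast. ∎

### S6. Proof of Theorem 6

The Hamming distance is $(m-\langle y,y'\rangle)/2$. At a law of tail index $\rho$, the variance of $\langle Y_1,Y_2\rangle$ lies in $[m,2m]$. So $u=0$, $\Omega\asymp m/n^2$, and $k=-c\langle y,y'\rangle/\sqrt m$ with $c\asymp1$. Every moment of $k$ is bounded and $\|k\|_{op}=O(m^{-1/2})$. Lemma 1 gives asymptotic normality.

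(i) Since $|k|\le C\sqrt m$,
$$|k|/n\le C|k|^\rho\,m^{(1-\rho)/2}/n=o(1)\,|k|^\rho .$$
Thus (A3) holds. Condition (A2) holds with $g_1=-k$ and $\mathbf c_1=-1$, and the model conditions hold because $\mathbf h(\beta)=\beta$.

(ii) Let $N=\lceil\exp(m^{\rho/2})\rceil$, and draw $y_1,\dots,y_N$ independently and uniformly from the cube. Let $P$ be uniform on $\mathcal Y=\{\pm y_l\}$. With probability tending to one, these points are distinct and the covariance of $P$ is at most $2I$. The latter holds because its expected squared Frobenius distance from $I$ is at most $m^2/N$.

The expected value of the integral defining the tail index is at most $N^{-1}\exp(m^{\rho/2})+2e^{3/2}<10$. The integral is therefore at most 20 with probability at least one half.

An $m\times m$ matrix of independent signs has norm above $C(\sqrt m+s)$ with probability at most $2e^{-s^2}$ [17, Theorem 4.4.5]. A union bound over at most $N^m$ subsets gives, with probability tending to one,
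$$\sum_{l\in I}\langle v,y_l\rangle^2\le Cm\log N\quad\text{for all unit }v\text{ and all }|I|=m. \tag{12}$$
Fix points with all these properties.

Let $Q$ be a law on $\mathcal Y$ with mean $\mu$ and $\Delta(Q,P)\le1/2$. Its total variation distance from $P$ is at most $1/4$, so $|\mu|^2\le m/4$. Also
$$\binom n2^{-1}\mathrm{Var}_Qf\le\mathrm{Var}_QU_n\le\tfrac94\Omega ,$$
so $\mathrm{Var}_Q\langle Y_1,Y_2\rangle\le Cm$. Ties alone contribute at least $(3m/4)^2\sum_yQ(y)^2$ to this variance. Hence $\sum_yQ(y)^2\le C/m$.

For a unit vector $v$, let $I$ index the $m$ largest values of $|\langle v,y_l\rangle|$. By (12) and the Cauchy–Schwarz inequality, these points contribute at most $C\sqrt{\log N}$ to $\langle v,\mu\rangle$. Every other point has $|\langle v,y_l\rangle|\le C\sqrt{\log N}$, again by (12). Therefore $|\mu|^2\le Cm^{\rho/2}$, and
$$|\vartheta(Q)|=\frac{|\mu|^2}{2\,\Omega^{1/2}}\le C\,n\,m^{-(1-\rho)/2}\to0 .\qquad ∎$$
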